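\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic, fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mOPT}{\overline{\mathrm{OPT}}}

\title{Reservoir Designs for Arbitrary Covariate Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir design gives each arriving unit either a fresh coin flip or the opposite treatment to an earlier unpaired unit. \cite{morrison} showed that such a design can match the asymptotic variance of offline pairing when covariates are IID and sub-Gaussian in $\bbR^d$. We ask how far this extends when outcome means are bounded and Lipschitz and the covariates are any fixed sequence in any metric space. Nearest-neighbor pairing within a prescribed radius can then fail. We construct one reservoir design, based on chains of earlier units, that is asymptotically efficient on every sequence on which any design, online or offline, is efficient. If every prefix of the first $T$ units can be paired offline at cost at most $\epsilon T$, its normalized excess variance is $O(\epsilon^{1/3})$. The exponent $1/3$ is optimal among online designs in which each treatment is correlated with boundedly many others. In one setting we also find the exact gain from lifting that restriction. For long sequences of scalar covariates that can be paired within a known distance $\delta$, the minimax rate is $\delta^{2/3}$ for reservoir designs and $\delta^{6/7}$ for general online designs.
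\end{abstract}

\section{Introduction} \label{sec:intro}
Suppose that units enter an experiment in sequence, and that each must be treated or left untreated before the next is seen. If all covariates were available at the start, the experimenter could match similar units and randomize within pairs. \cite{bai} showed that this removes the variance due to covariate imbalance, provided that the average distance within pairs tends to zero. Building on \cite{KK14}, \cite{morrison} obtained the same limit online. His packing design keeps a reservoir of unpaired units and pairs each arrival with its nearest neighbor there if the two lie within a shrinking radius.

That analysis bounds the reservoir by a packing number, so it needs the covariates to fill a region that is small relative to the sample size. Offline pairing has no such need. It succeeds whenever most units have a close partner, even if the population drifts or the covariates are infinite-dimensional. In this paper we ask whether online pairing succeeds whenever offline pairing does, and how much is lost.

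The answer to the first question is yes. We give a reservoir design with no tuning parameters that is efficient on every covariate sequence on which any design is efficient. It pairs an arrival with a waiting unit when the two are linked by a cheap chain of earlier units. An offline cost of $\epsilon$ per unit becomes an online excess variance of order at most $\epsilon^{1/3}$, with an absolute constant and no dependence on dimension.

We then prove two lower bounds on the real line. The cube root cannot be improved by any reservoir design, nor by any online design in which each treatment is correlated with boundedly many others. No online design at all can improve on $\epsilon^{3/7}$. We attain the latter rate for scalar covariates that can be paired within a known distance $\sqrt\epsilon$. On that class, pairing is therefore suboptimal by a power of $\epsilon$.

Our variance criterion follows \cite{kallus}, who also derived offline matching with a penalty for unpaired units. \cite{cytrynbaum} found offline minimax rates for IID covariates on a cube. The pigeonhole designs of \cite{zhao} allow adversarial arrivals, but in a cube and with rates that depend on its dimension. In online metric matching, \cite{ascher} showed that no algorithm has a bounded competitive ratio when all points arrive in adversarial order and must be matched. Our results identify what replaces a competitive ratio under the cost relevant to experiments. The aim of succeeding whenever success is possible is borrowed from \cite{hanneke}.

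Several of our tools also have precedents. Keeping an auxiliary matching and joining the two ends of an augmenting path goes back to \cite{kp} and \cite{kmv} for bipartite problems. It was refined by \cite{raghvendra} and used for non-bipartite matching with delays by \cite{kuo}. Our bound on the reservoir is a weighted form of the argument of \cite{hk}. Our last design uses linear feedback, as does the self-balancing walk of \cite{als}, but it must also keep the two arms exactly equal in size at most even times.

Section \ref{sec:setup} fixes notation. Section \ref{sec:methods} explains why packing is not enough and constructs our reservoir design. Section \ref{sec:lower} gives the lower bounds and the design that improves on pairing. Appendix \ref{sec:proofs} contains the proofs.

\section{Setup} \label{sec:setup}
Covariates $x_1,x_2,\ldots$ form a fixed sequence in a metric space $(\mathcal X,\rho)$. Random covariates are covered by conditioning, as long as they do not react to past treatments. Potential outcomes $(Y_t(0),Y_t(1))$ are independent across units, with means $\mu_z(x_t)$ and variances $\sigma_z^2(x_t)$. Let $Z_t\in\{0,1\}$ be the treatment, $Y_t=Y_t(Z_t)$, and $W_t=2Z_t-1$.

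A \textit{design} draws $W$ independently of the potential outcomes, with $\bbE W_t=0$ for all $t$. It is \textit{online} if $W_t$ is a function of $x_1,\ldots,x_t$ and a random seed. The estimator $\hat\tau=\frac2T\sum_{t\le T}W_tY_t$ is unbiased for $\tau_T=\frac1T\sum_{t\le T}(\mu_1-\mu_0)(x_t)$. With $g=\mu_1+\mu_0$,
\begin{equation} \label{eq:decomp}
T(\hat\tau-\tau_T)=\sum_{t\le T}W_tg(x_t)+2\sum_{t\le T}W_t\big(Y_t-\mu_{Z_t}(x_t)\big).
\end{equation}
The two sums are uncorrelated, so
$$T\,\mathrm{Var}(\hat\tau)=v_T^2+\frac1T\,\bbE\Big(\sum_{t\le T}W_tg(x_t)\Big)^2,\qquad v_T^2=\frac2T\sum_{t\le T}(\sigma_1^2+\sigma_0^2)(x_t).$$
The design has no effect on $v_T^2$. Let $\cG$ be the class of $1$-Lipschitz functions with $|g|\le1$, and define
$$V_T=\sup_{g\in\cG}\ \bbE\Big(\sum_{t\le T}W_tg(x_t)\Big)^2.$$
We call $V_T/T$ the normalized excess variance, and we call a design \textit{efficient} if $V_T=o(T)$. IID assignment has $V_T=T$. Replacing $\rho$ by $\min(\rho,2)$ does not change $\cG$, so we do this throughout, including on $\bbR$. We write $\rho_e=\rho_{ij}=\rho(x_i,x_j)$ for $e=\{i,j\}$. The letters $c$ and $C$ denote positive absolute constants.

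\begin{definition}[\citealp{morrison}]
In a \textit{reservoir design}, unit $t$ either receives an independent fair sign and joins the reservoir, or is paired with a unit $u$ in the reservoir. In the second case $W_t=-W_u$ and $u$ leaves the reservoir. The choice depends only on $x_1,\ldots,x_t$.
\end{definition}

Let $\cR_T$ be the reservoir and $\mathcal M_T$ the set of pairs after $T$ units. For $g\in\cG$,
\begin{equation} \label{eq:cost}
\bbE\Big(\sum_{t\le T}W_tg(x_t)\Big)^2=\sum_{\{i,j\}\in\mathcal M_T}(g(x_i)-g(x_j))^2+\sum_{i\in\cR_T}g(x_i)^2\le\sum_{e\in\mathcal M_T}\rho_e^2+|\cR_T|.
\end{equation}
Accordingly, the \textit{cost} of a matching is its sum of squared distances plus the number of units it leaves unpaired. Let $\OPT_T$ be the least cost of a matching of the first $T$ units, and let $\mOPT_T=\max_{t\le T}\OPT_t$. The condition $\OPT_T=o(T)$ is the closeness condition of \cite{bai} in the truncated metric.

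\section{Constructing reservoir designs} \label{sec:methods}

\subsection{Why packing is not enough}
By the \textit{packing design} with radii $\lambda_t$, we mean the rule that pairs $t$ with its nearest neighbor in the reservoir if their distance is less than $\lambda_t$. We hold the metric fixed, so we omit the restandardization step of \cite{morrison}.

\begin{proposition} \label{prop:packing}
(a) For any prescribed radii $\lambda_t\to0$, there is a sequence in $\bbR$ with $\OPT_T=o(T)$ on which the packing design has $V_T=T$.

(b) For every large $T$, there is a sequence in $\bbR$ with $\mOPT_T\le4$ on which the packing design has $V_T\ge cT/\log T$ for every constant radius $\lambda$.
\end{proposition}

Part (b) shows that choosing the radius in hindsight helps little. To see the difficulty, consider the arrivals $0,s,0,-s,s,-s$ with $s<\lambda\le2s$. Every unit has an exact twin. The design pairs the first two units and the next two, and the last two are then too far apart to be paired. The earlier pairs show that these two are linked, but the design has discarded that information.

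\subsection{Attaining efficiency via chains}
We retain this information in an auxiliary matching $N$. It covers the same units as the actual pairs, but it can be revised because it does not prescribe treatments.

\begin{definition}
Fix $0<\lambda\le1$ and $L\ge1$. A \textit{chain} for $N$ is a simple path $P$ between two units not covered by $N$, whose edges lie alternately outside and inside $N$. A single edge is allowed. Its \textit{price} is
$$\sum_{e\in P\setminus N}w(e),\qquad w(e)=\max\{\rho_e^2/\lambda^2,\ 1/L\}.$$
\end{definition}

The symmetric difference $N\triangle P$ is a matching that covers the two ends of $P$ as well as the units covered by $N$. Algorithm \ref{alg:chain} makes this update and pairs the two ends. A cheapest chain with given ends can be found in polynomial time by minimum-weight perfect matching \citep{edmonds}, with weight zero on $N$. When $L=1$, only single edges are accepted, and we recover pairing within a radius.

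\begin{algorithm}[t]
\caption{Reservoir design via chains} \label{alg:chain}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $0<\lambda\le1$ and $L\ge1$. Set $\cR_0=N_0=\emptyset$.
\FOR{$t=1,2,\ldots$}
\IF{some chain for $N_{t-1}$ from $t$ to $\cR_{t-1}$ has price at most $1$}
\STATE Let $P$ be a cheapest such chain and $u$ its other end
\STATE Set $W_t=-W_u$, \ $\cR_t=\cR_{t-1}\setminus\{u\}$, \ $N_t=N_{t-1}\triangle P$
\ELSE
\STATE Draw a fair sign $W_t$ and set $\cR_t=\cR_{t-1}\cup\{t\}$, \ $N_t=N_{t-1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:chain}
For every sequence in every metric space and every $T$, Algorithm \ref{alg:chain} satisfies
$$\sum_{e\in\mathcal M_T}\rho_e^2\le2L\lambda^2T,\qquad|\cR_T|\le\frac TL+\frac{2\,\OPT_T}{\lambda^2}.$$
In particular, if $\OPT_T\le\epsilon T$ with $0<\epsilon\le1$, the choice $\lambda=1/L=\epsilon^{1/3}$ gives $V_T\le5\epsilon^{1/3}T$.
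\end{theorem}

A doubling scheme removes the need to know $\epsilon$. A \textit{run} is an execution of Algorithm \ref{alg:chain} that starts after some unit $s$, with an empty reservoir and with $N_s$ a least-cost matching of the first $s$ units. The cost of a run is the sum of its squared pair distances plus the size of its reservoir. Units still waiting when a run ends are never paired.

\begin{definition}
The \textit{universal design} treats the units $n/2<t\le n$ as an epoch, for $n=1,2,4,\ldots$. Within an epoch it goes through the levels $\eta=1/n,2/n,4/n,\ldots,1$. At each level it makes one run with $(\lambda,L)=(\sqrt\eta,1)$ and then one with $(\lambda,L)=(\eta,1/\eta)$. A run ends when its cost exceeds $8\eta n$ or the epoch ends.
\end{definition}

Let $\mathrm{pack}_T(\lambda)$ be the largest number of the first $T$ units whose mutual distances all exceed $\lambda$.

\begin{theorem} \label{thm:adaptive}
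For every sequence in every metric space and every $T$, the universal design satisfies
$$V_T\le400\,T^{2/3}\,\mOPT_T^{\,1/3}\qquad\text{and}\qquad V_T\le88\sum_{n}\ \inf_{0<\lambda\le1}\{n\lambda^2+\mathrm{pack}_T(\lambda)\},$$
where the sum is over the powers of two $1\le n<2T$.
\end{theorem}

The first bound is $O(T^{2/3})$ on the sequence of Proposition \ref{prop:packing}(b). The second shows that the design also keeps a packing guarantee, which can be stronger when the covariates fill a cube.

The first bound would be false for every reservoir design if $\mOPT_T$ were replaced by $1+\OPT_T$. Present $m$ far-apart couples, each of a small fixed width $s$. For large $m$, such a bound forces the design to pair at least half of the couples. Now repeat the same $2m$ covariates. Then $\OPT_{4m}=0$, while $V_{4m}\ge ms^2/2$.

The next result shows that no design is efficient on a larger set of sequences.

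\begin{theorem} \label{thm:universal}
For any infinite sequence in any metric space, the following are equivalent:
\begin{enumerate}
\item[(a)] there are designs, one for each $T$ and possibly offline, with $V_T=o(T)$;
\item[(b)] $\OPT_T=o(T)$;
\item[(c)] the universal design is efficient.
\end{enumerate}
Suppose that these hold, that $g$ is bounded and Lipschitz, that the centered potential outcomes have uniformly bounded fourth moments, and that $\liminf v_T>0$. Then $\sqrt T(\hat\tau-\tau_T)/v_T\overset{d}{\to}N(0,1)$ under the universal design.
\end{theorem}

For example, (b) holds almost surely for IID covariates in any separable metric space, with no moment condition. Indeed, for each $r>0$, finitely many sets of diameter at most $r$ carry all but $r$ of the mass, and we can pair within those sets.

\section{Limits of online designs} \label{sec:lower}

\subsection{Lower bounds}
Call an online design \textit{$h$-sparse} if, for every covariate sequence, each row of the covariance matrix of $W$ has at most $h$ nonzero entries. We also use this term for mixtures of such designs. Reservoir designs are $2$-sparse, and stratified permuted blocks of size $h$ are $h$-sparse.

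Call a sequence \textit{$\delta$-matchable} if each prefix has a matching with all distances at most $\delta$ that leaves at most one unit unpaired. Such a sequence has $\mOPT_T\le\delta^2T/2+1$.

\begin{theorem} \label{thm:lower}
Let $0<\delta\le1$ and $T\ge8/\delta$, and consider any online design on $\bbR$, which may depend on $\delta$ and $T$.
\begin{enumerate}
\item[(a)] Some $\delta$-matchable sequence has $V_T\ge c\,\delta^{6/7}T$.
\item[(b)] If the design is $h$-sparse, some $\delta$-matchable sequence has $V_T\ge c\,(\delta/h)^{2/3}T$.
\end{enumerate}
\end{theorem}

Take $\delta=\sqrt\epsilon$. Part (b) shows that the cube root in Theorems \ref{thm:chain} and \ref{thm:adaptive} is sharp for reservoir designs, up to a constant factor, throughout the range $8/T\le\epsilon\le1$.

The hard sequences drift along the line and leave each neighborhood at an unpredictable even time. A design must therefore keep the two arms equal in size there at almost all even times. This forces it to pair consecutive arrivals, and their differences accumulate as a random walk. Correcting the walk means unbalancing the arms for a moment, at the risk that the sequence leaves just then.

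\subsection{Improving on pairing}
A design that takes this risk at the right frequency attains the bound in Theorem \ref{thm:lower}(a).

\begin{theorem} \label{thm:feedback}
For each $0<\delta\le1$, there is an online design on $\bbR$, not depending on $T$, with the following property. If the first $T$ units have a matching with all distances at most $\delta$ that leaves $u$ units unpaired, then $V_T\le C(\delta^{6/7}T+u)$.
\end{theorem}

Thus, over $\delta$-matchable sequences in $\bbR$ with $T\ge8/\delta^2$, the minimax value of $V_T/T$ has order $\delta^{2/3}$ for reservoir designs and $\delta^{6/7}$ for all online designs. Offline pairing achieves $O(\delta^2)$.

Theorem \ref{thm:feedback} uses both the geometry of the line and the bound on individual distances. Under the sole assumption $\OPT_T\le\epsilon T$, our results place the best exponent of $\epsilon$ for unrestricted online designs in $[1/3,3/7]$. We have not determined it.

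\appendix
\section{Proofs} \label{sec:proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:packing}]
(a) Let $D=1+2\sup_t\lambda_t$, and put $x_{2j-1}=Dj$ and $x_{2j}=Dj+\lambda_{2j}$. No unit is paired, so $V_T=T$. However, $\OPT_T\le1+\sum_{j\le T/2}\lambda_{2j}^2=o(T)$.

(b) Let $J=\lceil\log_4T\rceil$. A cycle consists of the groups $(0,s,0,-s,s,-s)$ for $s=1,1/2,\ldots,2^{-J}$, followed by the group $(0,2^{-J})$. Repeat the cycle, translate the $q$th group by $10q$, and keep the first $T$ units. In any prefix, the complete six-unit groups can be matched at no cost. The complete two-unit groups cost at most $T4^{-J}\le1$ in total, and an incomplete group costs at most $3$.

If $\lambda\le2$, no pair joins different groups, and each cycle leaves at least two units in the reservoir. These come from the two-unit group if $\lambda\le2^{-J}$, and otherwise from the group with $s<\lambda\le2s$. We take $g=1$ in this case. If $\lambda>2$, consecutive units are paired, and we take $g(x)=x-10q$ on the $q$th group. Each group with $s=1$ then contributes $6$ to \eqref{eq:cost}. In both cases $V_T\ge2\lfloor T/(6J+8)\rfloor$.
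\end{proof}

\begin{lemma} \label{lem:run}
Consider a run that starts after unit $s$, with $\OPT_0=0$. At each time $t$ in the run:
\begin{enumerate}
\item[(i)] every chain for $N_t$ between two units of $\cR_t$ has price greater than $1$, and in particular these units are more than $\lambda$ apart;
\item[(ii)] $|\cR_t|\le t/L+2\,\OPT_t/\lambda^2+\OPT_s$;
\item[(iii)] the squared distances of the run's pairs sum to at most $2L\lambda^2t+2(L-1)\OPT_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $t$. Suppose first that $t$ joins the reservoir. Then $N$ is unchanged. A chain can contain the uncovered unit $t$ only as an end, and all chains from $t$ to $\cR_{t-1}$ have price greater than $1$.

Suppose instead that $t$ is paired with $u$ through a chain of price $\pi$. Let $P'$ be a chain for $N_t$ of price $\pi'$ between $a,b\in\cR_t$, and put $N'=N_t\triangle P'$. This matching covers exactly the units of $N_{t-1}$ together with $t,u,a,b$. Hence $N'\triangle N_{t-1}$ consists of cycles and two disjoint chains for $N_{t-1}$, whose four ends are $t,u,a,b$. The chain from $t$ has price at least $\pi$, since the algorithm chose a cheapest one. The other has price greater than $1$ by induction. Because $N'\setminus N_{t-1}\subseteq(N_t\setminus N_{t-1})\cup(N'\setminus N_t)$,
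$$\pi+1<\sum_{e\in N'\setminus N_{t-1}}w(e)\le\pi+\pi'.$$
Thus $\pi'>1$. The claim about distances follows by considering single edges.

(ii) Let $M$ attain $\OPT_t$, with sum of squared distances $D$ and with $k$ unpaired units. Each unit of $\cR_t$ is an end of a maximal path in $M\triangle N_t$, possibly of length zero, and distinct maximal paths are disjoint. The other end is uncovered by $M$, or is one of the first $s$ units left uncovered by $N_s$, or is a different unit of $\cR_t$. The first two cases account for at most $k+\OPT_s$ units of $\cR_t$. In the third case the path is a chain of price greater than $1$ whose priced edges lie in $M$. There are at most $\sum_{e\in M}w(e)\le D/\lambda^2+t/(2L)$ such chains. So $|\cR_t|\le k+\OPT_s+2D/\lambda^2+t/L$, and (ii) follows from $\lambda\le1$.

(iii) An accepted chain adds at most $L$ edges to $N$, with total squared length at most $\lambda^2$, and removes at most $L-1$ edges. By the triangle and Cauchy--Schwarz inequalities, the squared distance between its ends is at most
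$$2L\sum_{e\text{ added}}\rho_e^2+2(L-1)\sum_{e\text{ removed}}\rho_e^2.$$
Over the run, the total squared length added is at most $\lambda^2t/2$. The total removed is at most the total added plus the amount initially in $N_s$, which is at most $\OPT_s$. Summing gives (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:chain}]
Apply Lemma \ref{lem:run} with $s=0$, and then \eqref{eq:cost}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:adaptive}]
By \eqref{eq:cost}, $V_T$ is at most the total cost of all runs up to time $T$. Fix an epoch $n<2T$. An arrival raises the cost of a run by at most $3$, and $\eta n\ge1$, so a run at level $\eta$ costs at most $11\eta n$. If the epoch does not pass level $\eta$, its total cost is therefore at most $44\eta n$. It never passes level $1$, since no run in it can cost more than $2n$.

Let $B=\mOPT_{\min(n,T)}$, so that $1\le B\le n$. Let $\eta$ be the first level with $\eta^3n\ge B$. By Lemma \ref{lem:run}, up to time $T$ the cost of the second run at this level is at most
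$$2\eta n+2B/\eta+\eta n+2B/\eta^2+B\le8\eta n.$$
So this level is not passed. Since $\eta\le2(B/n)^{1/3}$, the epoch costs at most $88n^{2/3}B^{1/3}$. Summing over epochs proves the first bound, as $88\cdot2^{2/3}/(1-2^{-2/3})<400$.

For the second bound, fix $\lambda\le1$. Let $\eta$ be the first level that is at least $\max\{\lambda^2,\mathrm{pack}_T(\lambda)/n\}$. By Lemma \ref{lem:run}(i) and (iii), the first run at this level costs at most $3\eta n$, so the level is not passed. If no such level exists, take $\eta=1$. Either way the epoch costs at most $44\eta n\le88\{n\lambda^2+\mathrm{pack}_T(\lambda)\}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:universal}]
If (b) holds then $\mOPT_T=o(T)$, so Theorem \ref{thm:adaptive} gives (c). Clearly (c) implies (a).

Assume (a) and fix $0<r\le1$. Join two of the first $T$ units if their distance is at most $r$. Give each connected component an independent fair value $\pm r/2$. This function is $1$-Lipschitz, so it extends to a member of $\cG$. The signs $W_t$ cannot sum to zero over a component of odd size. Averaging over the function shows that there are at most $4V_T/r^2$ odd components.

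Within each component, we can pair all units, or all but one, at distances at most $2r$ \citep[cf.][]{sumner}. To do so, root a spanning tree and repeatedly remove a deepest vertex together with a sibling, or with its parent if it has no sibling. Hence $\OPT_T\le2r^2T+4V_T/r^2$. Letting $T\to\infty$ and then $r\to0$ gives (b).

For the limit theorem, divide \eqref{eq:decomp} by $\sqrt T$. The first term tends to zero in $L^2$ by (c), after rescaling $g$. Given $W$, the second is a sum of independent centered terms with total variance
$$v_T^2+\frac2T\sum_{t\le T}W_t(\sigma_1^2-\sigma_0^2)(x_t).$$
This is $v_T^2+O_p(T^{-1/2})$, since the variances are bounded and each $W_t$ is correlated with at most one other. Lyapunov's theorem, applied conditionally on $W$, completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
We use a random sequence and a random $g$ whose laws do not involve the design. It therefore suffices to bound the average loss, and the bound extends to mixtures of designs. Below we choose an integer $1\le k\le T/4$ and a number $0<r\le1$ with $r/k\le\delta$.

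\textit{The sequence.} There are $m=\lfloor T/(4k)\rfloor\ge T/(8k)$ blocks of $4k$ units. For block $q=1,\ldots,m$, independently draw $K$ uniformly from $\{0,\ldots,k\}$ and fair signs $\zeta_1,\ldots,\zeta_k$. The block presents:
\begin{enumerate}
\item the $2k$ grid points $10q\pm(2i-1)r/(2k)$, $1\le i\le k$, in increasing order;
\item $K$ rounds, where round $j$ is the point $10q$ followed by the point $10q+r\zeta_j$;
\item $2(k-K)$ copies of the point $0$.
\end{enumerate}
Any units after the last block are also at $0$. At all times, the points near $10q$ have consecutive gaps of at most $r/k$, and their final number is even. Pairing them in sorted order, and pairing the copies of $0$ with each other, shows that the sequence is $\delta$-matchable.

\textit{The function.} Let $g(0)=0$, and let $g(x)=\{\xi_q+\xi_q'(x-10q)\}/2$ for $|x-10q|\le1$, with independent fair signs $\xi_q,\xi_q'$. This extends to a member of $\cG$. After averaging over $g$, block $q$ contributes $\frac14\bbE[Q^2+r^2S^2]$ to the loss. Here $Q=\sum W_t$ and $S=\sum W_t(x_t-10q)/r$, summed over the units near $10q$.

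\textit{One block.} Run the design with all $k$ rounds of this block, and let $Q_j,S_j$ be the two sums after round $j$. The design is online, so the actual sums have the law of $(Q_K,S_K)$ with $K$ independent of this execution. Let $\alpha_j,\beta_j$ be the two signs in round $j$, and let $\Delta_j=\alpha_j+\beta_j=Q_j-Q_{j-1}$. Then
\begin{equation} \label{eq:walk}
S_j=S_0+U_j+\sum_{i\le j}\Delta_i\zeta_i,\qquad U_j=-\sum_{i\le j}\alpha_i\zeta_i.
\end{equation}
Since $\alpha_i$ is chosen before $\zeta_i$ is revealed, $U$ is a simple random walk independent of $S_0$. Put $p=\bbE Q_K^2$. The $Q_j$ are integers, so
\begin{equation} \label{eq:flips}
\sum_{i=1}^k\bbE|\Delta_i|\le2\sum_{j=0}^k\bbE|Q_j|\le2(k+1)p\le4kp.
\end{equation}

\textit{Part (a).} By symmetry of $U_j$, H\"older's inequality, and $\bbE U_j^4\le3j^2$,
$$\bbE|S_0+U_j|\ge\bbE|U_j|\ge\sqrt{j/3}\ge j/(2\sqrt k).$$
With \eqref{eq:walk} and \eqref{eq:flips}, this gives $\bbE|S_K|\ge\sqrt k/4-4kp$. So either $p\ge1/(32\sqrt k)$ or $\bbE S_K^2\ge k/64$. Take $k=\lceil\delta^{-4/7}\rceil$ and $r=k^{-3/4}$. Each block contributes at least $1/(256\sqrt k)$, for a total of at least $T/(2048k^{3/2})\ge c\,\delta^{6/7}T$.

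\textit{Part (b).} Given the covariates $x$, the quantity $\bbE[\alpha_l\Delta_i\mid x]$ is nonzero for at most $2h$ values of $l$, and its absolute value is at most $\bbE[|\Delta_i|\mid x]$. Therefore $|\bbE[U_j\Delta_i\zeta_i]|\le2h\,\bbE|\Delta_i|$. Multiplying \eqref{eq:walk} by $U_j$ and using \eqref{eq:flips} gives
$$\bbE[S_KU_K]\ge k/2-8hkp.$$
Since $\bbE U_K^2=k/2$, the Cauchy--Schwarz inequality shows that either $p\ge1/(32h)$ or $\bbE S_K^2\ge k/8$. If $h\delta^2\le1$, take $k=\lceil(h\delta^2)^{-1/3}\rceil$ and $r=(hk)^{-1/2}$. Each block contributes at least $1/(128h)$, for a total of at least $T/(1024hk)\ge c\,(\delta/h)^{2/3}T$. If $h\delta^2>1$, then $(\delta/h)^{2/3}\le\delta^{6/7}$ and part (a) suffices.

Both choices of parameters satisfy $r/k\le\delta$ and $k\le2/\delta\le T/4$, as required.
\end{proof}

For Theorem \ref{thm:feedback}, we first treat a sequence that stays in a known interval.

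\begin{lemma} \label{lem:control}
Let $I\subset\bbR$ be an interval of length $\ell>0$, and let $0<\theta\le1/2$. There is an online design such that, for all $y_1,y_2,\ldots\in I$, all $g\in\cG$, and all $n$,
$$\bbE\Big(\sum_{t\le n}W_tg(y_t)\Big)^2\le C\Big(\sqrt\theta+\frac{\ell^2}\theta+n^3e^{-c/\theta}+\mathbf 1\{n\text{ odd}\}\Big).$$
\end{lemma}

\begin{proof}
Work in $L^2(I)$ with normalized Lebesgue measure, and let $\phi_t$ be the unit vector $z\mapsto\mathrm{sign}(y_t-z)$. We construct the partial sums $Q_t=\sum_{i\le t}W_i$, with $Q_0=0$. Put $A_t=\sum_{i<t}Q_i(\phi_i-\phi_{i+1})$, which is known when unit $t$ arrives. Summation by parts gives
\begin{equation} \label{eq:parts}
\sum_{t\le n}W_tg(y_t)=Q_ng(y_n)+\langle\ell g'/2,A_n\rangle.
\end{equation}

\textit{The design.} Let $m_t$ be $-\theta\langle A_t,\phi_t\rangle$ clipped to $[-1/4,1/4]$. Write $\bbE_t$ and $\bbP_t$ for conditioning on $Q_1,\ldots,Q_t$, with no conditioning if $t\le0$.
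\begin{itemize}
\item For odd $t$, set $Q_t=Q_{t-1}/2$ if $Q_{t-1}\ne0$. Otherwise draw $Q_t\in\{\pm1\}$ with mean $\bbE_{t-2}[m_t-Q_{t-1}/2]\,/\,\bbP_{t-2}(Q_{t-1}=0)$.
\item For even $t$, let $\varsigma\in\{\pm1\}$ be the sign of $\bbE_{t-3}m_t$. If $Q_{t-1}=\varsigma$, set $Q_t=2\varsigma$ with probability $|\bbE_{t-3}m_t|\,/\,\{2\bbP_{t-3}(Q_{t-1}=\varsigma)\}$. In all other cases set $Q_t=0$.
\end{itemize}
These rules are well defined by induction. An odd step has $\bbE_{t-2}Q_t=\bbE_{t-2}m_t$, so each sign has conditional probability at least $3/8$. The probability used in the next even step is then at most $1/3$. The mean used in the following odd step is then at most $(1/4+1/3)/(2/3)<1$ in absolute value.

Every increment is $\pm1$, and step $t$ uses only $y_1,\ldots,y_t$. To ensure mean zero, we multiply all increments by one independent fair sign. This does not affect the second moment, so we ignore it below.

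By construction, $\xi_t=Q_t-m_t$ satisfies $\bbE_{t-3}\xi_t=0$ and $|\xi_t|\le9/4$. It is thus a martingale difference sequence along each residue class modulo $3$. For deterministic $e_t$, orthogonality and Azuma's inequality give
\begin{equation} \label{eq:azuma}
\bbE\Big(\sum e_t\xi_t\Big)^2\le C\sum e_t^2,\qquad\bbP\Big(\Big|\sum e_t\xi_t\Big|>z\Big)\le6\exp\Big(-cz^2\Big/\sum e_t^2\Big).
\end{equation}

\textit{The unclipped recursion.} Define $\tilde A_1=0$ and
$$\tilde A_{t+1}=\tilde A_t+\big(\xi_t-\theta\langle\tilde A_t,\phi_t\rangle\big)(\phi_t-\phi_{t+1}).$$
Fix $f\in L^2(I)$. Starting from $f_n=f$, define backwards the deterministic quantities
$$e_t=\langle f_{t+1},\phi_t-\phi_{t+1}\rangle,\qquad f_t=f_{t+1}-\theta e_t\phi_t,\qquad a_t=\langle f_t,\phi_t\rangle.$$
Then $\langle f_{t+1},\tilde A_{t+1}\rangle=\langle f_t,\tilde A_t\rangle+e_t\xi_t$. Moreover,
$$a_t=a_{t+1}+(1-\theta)e_t,\qquad\|f_t\|^2=\|f_{t+1}\|^2-2\theta e_t(a_{t+1}+e_t)+\theta^2e_t^2.$$
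It follows that $H_t=\|f_t\|^2+\theta a_t^2/(1-\theta)$ satisfies $H_t=H_{t+1}-\theta e_t^2$. Since $H_1\ge0$ and $H_n\le2\|f\|^2$,
\begin{equation} \label{eq:energy}
\langle f,\tilde A_n\rangle=\sum_{t<n}e_t\xi_t\qquad\text{with}\qquad\sum_{t<n}e_t^2\le2\|f\|^2/\theta.
\end{equation}

\textit{Conclusion.} Let $\mathcal E$ be the event that $\theta|\langle\tilde A_t,\phi_t\rangle|\le1/4$ for all $t\le n$. Applying \eqref{eq:azuma} and \eqref{eq:energy} at each time $t$ with $f=\phi_t$ gives $\bbP(\mathcal E^c)\le6ne^{-c/\theta}$. The left side of \eqref{eq:parts} is at most $n$ in absolute value, so $\mathcal E^c$ contributes at most $6n^3e^{-c/\theta}$.

On $\mathcal E$, induction shows that $A_t=\tilde A_t$ for $t\le n$. By \eqref{eq:azuma} and \eqref{eq:energy}, the last term of \eqref{eq:parts} contributes at most $C\ell^2/\theta$ there. Finally, $Q_n^2=1$ for odd $n$, while for even $n$,
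$$\bbE Q_n^2=2\,\bbE|\bbE_{n-3}m_n|\le2\theta\,\bbE|\langle\tilde A_n,\phi_n\rangle|+\bbP(\mathcal E^c)\le C\sqrt\theta+\bbP(\mathcal E^c).$$
Combining these bounds proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:feedback}]
We may assume that $\delta$ is below a small absolute constant, since otherwise IID assignment suffices. We split the units online into groups and randomize the groups independently.

\textit{Components.} Cut the line at $\omega+\mathbb Z$, with $\omega$ uniform on $[0,1)$. Join two units if they are within $\delta$ and not separated by a cut. Each connected component spans an interval of length less than $1$, and an arrival touches at most two existing components. A component of odd size at time $T$ contains a unit that the given matching leaves unpaired or pairs across a cut. The expected number of odd components is therefore at most $u+\delta T$.

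\textit{Lists.} Each component owns one open list of units. An arrival that touches no component starts a new list, and an arrival that touches one component joins its list. If an arrival touches two components, the merged component inherits the list of the longer one, with ties broken arbitrarily. The other list is closed. The arrival joins the list being closed if that list has odd size, and joins the inherited list otherwise. Thus closed lists have even size, and an open list is odd exactly when its component is odd.

\textit{Scales.} Let $R_0=\delta^{3/7}$. The scale of a component is the least $R\in\{R_0,2R_0,4R_0,\ldots\}$ that is at least its length, so $R<2$. For $R>R_0$,
\begin{equation} \label{eq:count}
\text{at most }2\delta T/R\text{ lists are ever owned by a component of scale }R.
\end{equation}
To see this, take the first such owner of each list. It has length greater than $R/2$, so it contains at least $R/(2\delta)$ units. Because lists are inherited from the longer component, all earlier components inside it have smaller scale. Components at different times are nested or disjoint, so these first owners are disjoint. This proves \eqref{eq:count}.

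Split each list into consecutive couples. The scale $R$ of a couple is that of the list's owner just after the couple's first unit arrives. Let $R'\ge R$ be the owner's scale just before the second unit arrives. That unit is within $R'+\delta\le2R'$ of all earlier units in the list. Call the couple \textit{exceptional} if $R'>R$. In that case later couples in the list have scale at least $R'$. So a list has at most one exceptional couple for each value of $R$, and at most one for each value of $R'$.

\textit{Groups.} Each couple of scale $R_0$ is its own group and receives opposite fair signs. For $R=\kappa R_0>R_0$, the couples of scale $R$ in a list are consecutive. Cut them into groups of $2\lceil1/\delta\rceil$ units, the last possibly shorter. To each such group, apply Lemma \ref{lem:control} with
$$I=[x-2R,\,x+2R],\qquad\theta=\delta^{4/7}\kappa^{7/6},$$
where $x$ is the group's first covariate. Only the second unit of an exceptional couple can lie outside $I$. We feed its projection onto $I$ to the design, which changes the group's sum by at most $2R'$.

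\textit{Total variance.} Given $\omega$, the groups are fixed and their sums are independent and centered, so second moments add. Groups of odd size occur only at the ends of odd lists, and their parity terms contribute at most $C(u+\delta T)$ in expectation. Exceptional couples of all scales add at most $C\sum_{R'}(\delta T/R')R'^2\le C\delta T$, by \eqref{eq:count}. The other complete couples of scale $R_0$ contribute at most $2R_0^2T=2\delta^{6/7}T$.

It remains to sum the first three terms of Lemma \ref{lem:control}. Since $\kappa<2\delta^{-3/7}$, we have $\theta\le3\delta^{1/14}$. Also $n\le4/\delta$, so $n^3e^{-c/\theta}\le C\delta$. A group of scale $\kappa R_0$ thus contributes at most
$$C\big(\delta^{2/7}\kappa^{7/12}+\delta^{2/7}\kappa^{5/6}+\delta\big)\le C\delta^{2/7}\kappa^{5/6}\le C\delta^{-1/14}.$$
There are at most $\delta T$ groups of full size, which contribute at most $C\delta^{13/14}T$. By \eqref{eq:count}, there are at most $2\delta^{4/7}T/\kappa$ shorter groups of scale $\kappa R_0$. These contribute at most
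$$C\delta^{6/7}T\sum_{\kappa=2,4,8,\ldots}\kappa^{-1/6}\le C\delta^{6/7}T.$$
All of these bounds are uniform over $g\in\cG$, which proves the theorem.
\end{proof}

\end{document}
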